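\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Worst-Case Optimality of Consistent Weighted Sampling for Linearizing the GMM Kernel at Low Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Hashing replaces a nonlinear kernel by inner products of sparse vectors, whose cost is the number of nonzeros per vector. For the generalized min-max (GMM) kernel, generalized consistent weighted sampling (GCWS) separates similarity $\tau$ from similarity $(1+\epsilon)\tau$ among $n$ data vectors with $O(\log n/(\epsilon^2\tau))$ nonzeros. We ask whether any other linearization can do better.

\medskip
\noindent Assume that $\tau\le1/2$, $\epsilon\le1$, $\epsilon\tau$ is below an absolute constant, and $\epsilon^2\tau\ge n^{-1/3}$. We prove that in the worst case no linearization saves more than a constant factor, whenever $\epsilon$ is at least a fixed power of $\tau$. For smaller $\epsilon$ our bound is within a factor $O(\log(1/(\epsilon\tau))/\log(1/\tau))$ of GCWS. The competing linearization may be learned from the whole dataset, may have any dimension, and may use different vectors on the two sides of the inner product, provided both are charged. Its entries are arbitrary real numbers, with no restriction on norm, margin or precision. It only has to rank the more similar points above the less similar ones. If a small fraction $\delta\ge1/n$ of the pairs may be wrong, the same results hold with $\log(1/\delta)$ in place of $\log n$.

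\medskip
\noindent For the correlation kernel, if also $\epsilon\tau\ge n^{-1/6}$, the worst-case cost is $\Omega\big(\log n/(\epsilon^2\tau^2\log(1/(\epsilon\tau)))\big)$. Thus the weakness of random projections at low similarity is, up to a logarithm, shared by every linearization of that kernel.

\medskip
\noindent The main tool is a theorem on sign patterns: a product of two sparse real matrices has a submatrix whose rows nearly agree in sign and which keeps far more columns than the known balanced bounds allow.
\end{abstract}

\section{Introduction}

A common way to apply a nonlinear kernel to large data is to map each data vector to a sparse vector and then run a linear algorithm. Time and storage are then governed by the number of nonzeros. Li~\cite{Li16} compared two such schemes, GCWS for the GMM kernel and normalized random Fourier features for the radial basis function (RBF) kernel. GCWS needed fewer nonzeros in his experiments. His explanation was that most pairs in real data have a small similarity $\tau$, and there the relative variance of a GCWS sample grows like $1/\tau$, against $1/\tau^2$ for projection methods.

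That comparison concerns two particular algorithms. It leaves open whether a better sampling scheme, a Nystr\"om-type method, or a learned sparse representation could be much cheaper than GCWS. This paper shows that, on worst-case data of low similarity, the answer is no.

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The \emph{density} of a subset of a finite set is the fraction of elements it contains.

\subsection{The GMM Kernel and GCWS}

For a nonzero $u\in\mathbb{R}^D$, let $\tilde u\in\mathbb{R}^{2D}$ list the positive and negative parts of its entries. The GMM kernel~\cite{Li16} is
\[
GMM(u,v)=\frac{\sum_i\min(\tilde u_i,\tilde v_i)}{\sum_i\max(\tilde u_i,\tilde v_i)} .
\]
On binary data it is the Jaccard similarity. GCWS applies consistent weighted sampling~\cite{MMT,Ioffe}, a weighted form of minwise hashing~\cite{Broder}, to $\tilde u$. The samples of $u$ and $v$ coincide with probability $GMM(u,v)$. Coding each of $k$ independent samples as an indicator vector gives a vector with $k$ nonzeros, and the inner product of two such vectors counts collisions. We use the full sample and not its ``0-bit'' approximation.

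\subsection{Linearizations and Their Cost}

Let $K$ be a kernel and $u_1,\dots,u_n$ a list of nonzero data vectors. A \emph{linearization} consists of real vectors $a_1,\dots,a_n,b_1,\dots,b_n$ of any common dimension. Its \emph{cost} is the average number of nonzeros in these $2n$ vectors. It is \emph{$(\tau,\epsilon,\delta)$-correct} for $K$ if there are thresholds $z_1,\dots,z_n$ such that, for all but at most $\delta n^2$ pairs $(i,j)$,
\begin{align}\label{eq_correct}
K(u_i,u_j)\ge(1+\epsilon)\tau\ \Longrightarrow\ \ip{a_i}{b_j}>z_i,\qquad
K(u_i,u_j)\le\tau\ \Longrightarrow\ \ip{a_i}{b_j}<z_i .
\end{align}
For $\delta=0$, this says only that each query ranks the first kind of point above the second kind. Throughout, $0<\tau\le1/2$, $0<\epsilon\le1$, and
\[
\lambda=\min\{\log n,\ \log(1/\delta)\}.
\]

Condition (\ref{eq_correct}) is a weak requirement. It follows from approximating $K$ within $\frac\epsilon4\max(K,\tau)$. It also follows from approximating any increasing function of $K$ well enough to keep the two levels apart. The following upper bound is standard.

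\begin{theorem}\label{thm_upper}
GCWS with $k=\lceil48\lambda/(\epsilon^2\tau)\rceil$ samples is $(\tau,\epsilon,\delta)$-correct for GMM with probability at least $1-e^{-\lambda}$.
\end{theorem}

\subsection{The Lower Bound}

Our main result is a converse to Theorem~\ref{thm_upper}.

\begin{theorem}\label{thm_main}
There are absolute constants $c,c_0,\delta_0,n_0>0$ with the following property. Let $n\ge n_0$, $0\le\delta\le\delta_0$, $\epsilon\tau\le c_0$ and $\epsilon^2\tau\ge n^{-1/3}$. Then there are $n$ binary vectors for which every $(\tau,\epsilon,\delta)$-correct linearization of GMM has cost at least
\begin{align}\label{eq_main}
c\,\frac{\lambda}{\epsilon^2\tau}\cdot\frac{\log(1/\tau)}{\log(1/(\epsilon\tau))} .
\end{align}
\end{theorem}

If $\epsilon\ge\tau^B$, the last factor is at least $1/(1+B)$. For fixed $B$ the optimal worst-case cost is therefore $\Theta(\lambda/(\epsilon^2\tau))$, and GCWS attains it without looking at the data.

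The case $\delta=\delta_0$ concerns variance. By Markov's inequality, a linearization whose mean squared error over pairs is at most $\delta_0\epsilon^2\tau^2/4$ is $(\tau,\epsilon,\delta_0)$-correct. For $\epsilon\ge\tau$ it must then use $\Omega(1/(\epsilon^2\tau))$ nonzeros on our data. This is the order given by the GCWS variance $\tau(1-\tau)/k$.

\medskip
Earlier lower bounds measure other resources. The dimension in the Johnson--Lindenstrauss lemma~\cite{JL} was shown to be nearly optimal by Alon~\cite{Alon}, and optimal by Larsen and Nelson~\cite{LN} and Alon and Klartag~\cite{AK}. Dimension bounds for retrieval with a prescribed margin appear in~\cite{Weller,BBKP}. These results restrict the dimension and use the numerical values of the inner products. They do not bound the number of nonzeros; indeed the hard vectors of~\cite{LN} already have only $O(1/\epsilon^2)$ nonzeros each. Nelson and Nguy\~{\^e}n~\cite{NN} bound the sparsity of a linear map, and not that of its outputs. Pagh, St\"ockel and Woodruff~\cite{PSW} show that variants of minwise hashing are nearly optimal in \emph{bits}, which does not limit what a real number can hold.

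When only signs matter, the natural notion is sign-rank. Hatami, Hosseini and Meng~\cite{HHM} proved that a large margin does not bound the sign-rank of a partial matrix. Counting sign patterns, as in~\cite{AFR}, applies to sparse vectors, but it charges about $\log n$ bits to each nonzero and so loses the factor $\log n$ in (\ref{eq_main}). Section~\ref{sec_rect} reduces this charge to $O(\log(1/(\epsilon\tau)))$, at the price of ignoring most of the data. Section~\ref{sec_words} constructs data for which this price is affordable. Section~\ref{sec_corr} treats the correlation and RBF kernels.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm_upper}}: \ Take $z_i=(1+\epsilon/2)\tau k$. The number of collisions is binomial. By the Chernoff bounds, a given pair violates (\ref{eq_correct}) with probability at most $e^{-\epsilon^2\tau k/16}\le e^{-3\lambda}$. Markov's inequality for the number of violations finishes the proof, both when $\lambda=\log n$ and when $\lambda=\log(1/\delta)$.\hfill$\Box$

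\section{Sparse Factorizations and Unbalanced Rectangles}\label{sec_rect}

Alon, Pach, Pinchasi, Radoi\v{c}i\'c and Sharir~\cite{APPRS} showed that a matrix of rank $k$ has a submatrix of constant sign containing a $2^{-O(k)}$ fraction of the rows and of the columns. For us $k$ is much larger than $\log n$, so such a fraction of the columns may contain no data point at all. We need to keep many more columns, and we need to allow sparse factors of unlimited dimension.

\begin{theorem}\label{thm_rect}
Let $\cX,\cY$ be finite nonempty sets and let $M(x,y)=\ip{a_x}{b_y}$, where each of the real vectors $a_x,b_y$ has at most $k$ nonzeros. Let $\Lambda\ge1$ and $t>0$, put $r=k/t$, and assume $r\ge1000$ and $t\ge16\log r$.

Then there are a set $\cX'\subseteq\cX$ of density at least $r^{-40\Lambda k}$, a set $\cY'\subseteq\cY$ of density at least $e^{-t}$, and a row $x_0\in\cX'$ such that, for every $x\in\cX'$,
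\[
\#\{y\in\cY':\ M(x,y)M(x_0,y)<0\}\le e^{-\Lambda t}|\cY| .
\]
\end{theorem}

Thus each nonzero costs $O(\Lambda\log(k/t))$ bits on the row side, whatever the size of the matrix and of its entries.

The proof first passes to a submatrix of rank at most $k$. The random set $U$ in this step comes from the disjointness protocol of H{\aa}stad and Wigderson~\cite{HW}. We then rescale rows and columns so that every row has many entries comparable to its $L_p$ norm. Rescaling is a familiar device for sign-rank since Forster~\cite{Forster}. The rank of an entrywise power was used by Alon~\cite{Alon}, and by Lata{\l}a and Nayar~\cite{LatalaNayar} to compare moments.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm_rect}}:

\smallskip
\noindent\emph{Step 1: reduction to rank $k$.} Let $S_x$ and $T_y$ be the supports of $a_x$ and $b_y$. Enlarge each $S_x$ to size exactly $k$, using new coordinates that lie in no $T_y$. Put $L=\lceil r^2\rceil$. Draw $y_0,\dots,y_L$ independently and uniformly from $\cY$, and let
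\[
V=T_{y_1}\cup\dots\cup T_{y_L},\qquad V'=T_{y_2}\cup\dots\cup T_{y_L}.
\]

Fix $x$, and let $O_l=(S_x\cap T_{y_l})\setminus V'$ for $l=0,1$. A coordinate that lies in a fraction $f$ of the sets $T_y$ belongs to $O_0$ with probability at most $f(1-f)^{L-1}\le1/L$. By subadditivity, the Shannon entropy of $O_0$ satisfies $\mathrm{Ent}(O_0)\le(k/L)\log(eL)$. Given $V'$, the sets $O_0$ and $O_1$ are independent and identically distributed. Two such variables agree with probability at least $e^{-\mathrm{Ent}}$, by Jensen's inequality. Applying Jensen's inequality again,
\begin{align}\label{eq_overlap}
\Prob\{S_x\cap T_{y_0}\subseteq V\}\ge\Prob\{O_0=O_1\}\ge e^{-\mathrm{Ent}(O_0\mid V')}\ge e^{-(k/L)\log(eL)} .
\end{align}

Independently, let $U$ contain each coordinate with probability $1/L$. For a set $H$ of coordinates, define
\[
\cY(U,H)=\{y:\ T_y\cap U\subseteq H\}.
\]
Condition on the event $S_x\subseteq U$, which has probability $L^{-k}$. The set $T_{y_0}\setminus S_x$ avoids $U$ with probability at least $(1-1/L)^k\ge e^{-2k/L}$. With (\ref{eq_overlap}), the expected density of $\cY(U,S_x\cap V)$ is therefore at least
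\[
e^{-(k/L)\log(e^3L)}\ge e^{-t/4}=:2\varphi ,
\]
where we used $k/L\le t/r$ and $r\ge1000$. A density is at most 1, so this density is at least $\varphi$ with conditional probability at least $\varphi$.

Averaging over $x$, we can fix $U$ and $V$ so that a fraction at least $\varphi L^{-k}$ of the rows satisfy $S_x\subseteq U$ and have $\cY(U,S_x\cap V)$ of density at least $\varphi$. Since $|V|\le Lk$, the set $S_x\cap V$ takes at most $(eL)^k$ values. Let $H$ be its most frequent value among these rows, let $\cX_1$ be those of them that have this value, and let $\cY_1=\cY(U,H)$. Then $\cY_1$ has density at least $\varphi$, and $\cX_1$ has density at least
\[
\varphi(eL^2)^{-k}\ge\varphi r^{-5k}.
\]
For $x\in\cX_1$ and $y\in\cY_1$ we have $S_x\cap T_y\subseteq U\cap T_y\subseteq H$. As $|H|\le k$, on $\cX_1\times\cY_1$ the matrix $M$ is an inner product of vectors in $\mathbb{R}^k$.

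\smallskip
\noindent\emph{Step 2: rescaling.} From now on, expectations are uniform over $\cX_1$ and $\cY_1$. A small generic perturbation of the vectors in $\mathbb{R}^k$ makes all entries nonzero and keeps the sign of every entry that was nonzero. So we may assume that no entry vanishes. Put
\[
p=2\Big\lfloor\frac{t}{16\log r}\Big\rfloor,\qquad\text{so that}\qquad\frac{t}{16\log r}\le p\le\frac{t}{8\log r}.
\]
The matrix $P(x,y)=M(x,y)^p$ has positive entries. By Sinkhorn's theorem~\cite{Sinkhorn}, its rows and columns can be multiplied by positive numbers so that all row averages and all column averages equal 1. Multiplying $M$ by the $p$-th roots of these numbers changes neither signs nor rank. So we may assume
\[
E_y\,P(x,y)=1\ \text{ for all }x,\qquad E_x\,P(x,y)=1\ \text{ for all }y.
\]
By Jensen's inequality, $f\mapsto E_y[P(\cdot,y)f(y)]$ is a contraction from $L_2(\cY_1)$ to $L_2(\cX_1)$. Its squared Hilbert--Schmidt norm is thus at most its rank. The rank is at most the number of monomials of degree $p$ in $k$ variables, so
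\[
E_{x,y}P^2\le\binom{k+p-1}{p}\le\Big(\frac{2ek}{p}\Big)^p\le(32e\,r\log r)^p\le r^{2p}\le e^{t/4}.
\]
Hence at least half of the rows of $\cX_1$ satisfy $E_yP^2\le2e^{t/4}$. For each of them the Paley--Zygmund inequality gives
\begin{align}\label{eq_large}
\Prob_y\{P(x,y)\ge1/2\}\ge e^{-t/4}/8 .
\end{align}

\smallskip
\noindent\emph{Step 3: covering.} The rows of $M$ are unit vectors in a subspace of $L_p(\cY_1)$ of dimension at most $k$. Put $\eta=r^{-32\Lambda}$. By the usual volume bound, the unit ball of this subspace is covered by at most $(5/\eta)^k$ balls of radius $\eta/2$. Choose the ball that contains the most rows satisfying (\ref{eq_large}), and let $\cX'$ be the set of those rows. Its density in $\cX$ is at least
\[
\tfrac12\varphi r^{-5k}(\eta/5)^k\ge r^{-(32\Lambda+7)k}\ge r^{-40\Lambda k}.
\]
Pick any $x_0\in\cX'$, and let $\cY'=\{y\in\cY_1:P(x_0,y)\ge1/2\}$. By (\ref{eq_large}), its density in $\cY$ is at least $e^{-t/2}/16\ge e^{-t}$.

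If $x\in\cX'$, $y\in\cY'$ and $M(x,y)M(x_0,y)<0$, then $|M(x,y)-M(x_0,y)|^p\ge1/2$. The two rows are within distance $\eta$ in $L_p$. By Markov's inequality, the fraction of such $y$ in $\cY_1$ is at most $2\eta^p\le2e^{-2\Lambda t}\le e^{-\Lambda t}$.\hfill$\Box$

\section{Random Words as Hard Data}\label{sec_words}

Our data are words in $\{1,\dots,q\}^s$. Let $A(x,y)$ be the number of positions where $x$ and $y$ agree. For $0<\theta\le1$, set
\[
\mu=s/q,\qquad h=\theta^2\mu,\qquad\ell=\log(q/\theta),\qquad\beta=2^{-17},\qquad m=\lceil e^{4096h}\rceil .
\]
We assume $h\ge50$ and $q\ge q_0$, where the integer $q_0$ is a sufficiently large absolute constant. Two words are called
\begin{itemize}
\item \emph{far} if $A(x,y)\le(1+\theta)\mu$,
\item \emph{close} if $A(x,y)\ge(1+3\theta)\mu$,
\item \emph{separated} if $A(x,y)\le\beta s$.
\end{itemize}
Close pairs are rare. The first result says that $m$ pairwise separated words are nevertheless close to almost everything. It is a Sudakov-type minoration, in the spirit of the rectangle bounds for gap Hamming distance~\cite{Sherstov}.

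\begin{theorem}\label{thm_cover}
If $x_1,\dots,x_m$ are pairwise separated and $y$ is a uniformly random word, then $y$ is close to none of them with probability at most $e^{-h/3}$.
\end{theorem}

Put $N=\lceil ms\,e^h\log q\rceil$. There is a list $Y=(y_1,\dots,y_N)$ of words with two properties:
\begin{itemize}
\item[(G1)] For every word $x$, at most $2e^{-h/3}N$ of the $y_j$ are not far from $x$.
\item[(G2)] For every $m$ pairwise separated words, at most $2e^{-h/3}N$ of the $y_j$ are close to none of them.
\end{itemize}
To see this, draw the $y_j$ independently. Each $y_j$ is counted in a given instance of (G1) or (G2) with probability at most $e^{-h/3}$, by the Chernoff bound or by Theorem~\ref{thm_cover}. By Hoeffding's inequality the instance fails with probability at most $\exp(-2Ne^{-2h/3})\le q^{-2sm}$, and there are at most $2q^{sm}$ instances. We fix such a list.

Let $c_1\le1/4$ be a small absolute constant, chosen below before $q_0$, and set
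\[
k_0=\Big\lfloor c_1\frac{s\log q}{\ell}\Big\rfloor,\qquad\xi=\frac{e^{-h}}{m}.
\]
A \emph{decoder} is a set $J\subseteq\{1,\dots,N\}$ with $|J|\ge N/2$, together with vectors $b_j$, $j\in J$, each having at most $k_0$ nonzeros. A vector $a$ \emph{errs} for the word $x$ at $j\in J$ if $x,y_j$ are close and $\ip{a}{b_j}\le0$, or if they are far and $\ip{a}{b_j}\ge0$. The decoder \emph{represents} $x$ if some $a$ with at most $k_0$ nonzeros errs for $x$ at no more than $\xi N$ indices.

\begin{theorem}\label{thm_decoder}
The words represented by any one decoder have density at most $q^{-\beta s/4}$.
\end{theorem}

As in~\cite{LN,AK}, the dataset will combine fixed test points with many points that carry the information. Here the test points are $Y$, and the others are random words.

\begin{theorem}\label{thm_words}
Let $n\ge n_0$, $\delta\le\delta_0$, $q\ge q_0$, $\theta\le1$, $q/\theta^2\le n^{1/3}$, and $s=\lceil10^{-5}\lambda q/\theta^2\rceil$. There is a list of $n$ words with the following property. Suppose that a linearization and thresholds $z_i$ give $\ip{a_i}{b_j}>z_i$ on close pairs and $\ip{a_i}{b_j}<z_i$ on far pairs, with at most $\delta n^2$ exceptions. Then its cost is at least
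\[
c\,\frac{\lambda q}{\theta^2}\cdot\frac{\log q}{\log(q/\theta)} .
\]
\end{theorem}

The proofs use three published facts.
\begin{itemize}
\item[(F1)] \cite[Theorem 6.12]{BLM} Let $Z\ge0$ be a function of independent variables. Suppose there are functions $Z_i$, not depending on the $i$-th variable, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then for $v>0$,
\[
\Prob\{Z\ge EZ+v\}\le e^{-v^2/(2EZ+2v/3)},\qquad\Prob\{Z\le EZ-v\}\le e^{-v^2/(2EZ)} .
\]
\item[(F2)] \cite[Theorem 6.2.1]{Matousek} If $Q\ge v\ge2$, then $Q$ real polynomials of degree at most $d$ in $v$ variables have at most $(50dQ/v)^v$ sign patterns in $\{-,0,+\}^Q$.
\item[(F3)] \cite[Section 3.5]{OM} The set of sign vectors in the row space of a real matrix is determined by the signs of its square minors.
\end{itemize}
Combining (F2) and (F3) to count configurations goes back to Goodman and Pollack~\cite{GP}.

\medskip
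\noindent\textbf{Proof of Theorem~\ref{thm_cover}}: \ Let $\alpha=64\theta$ and
\[
Z=\max_lA(x_l,y),\qquad G=\frac1m\sum_{l=1}^m(1+\alpha)^{A(x_l,y)} .
\]
Then $EG=(1+\alpha/q)^s$. In the expectation of the product of two summands, a position where the two words differ contributes $1+2\alpha/q\le(1+\alpha/q)^2$. A position where they agree contributes
\[
1+(2\alpha+\alpha^2)/q\le(1+\alpha/q)^2e^{\alpha^2/q}.
\]
Since $\alpha^2\mu=4096h$, we obtain
\[
\frac{EG^2}{(EG)^2}\le e^{\beta\alpha^2\mu}+\frac{e^{\alpha^2\mu}}{m}\le2e^{h/32}.
\]
By the Paley--Zygmund inequality, $G\ge EG/2$ with probability at least $e^{-h/32}/8$. On this event,
\[
Z\ge\frac{s\log(1+\alpha/q)-\log2}{\log(1+\alpha)}\ge\mu(1+7\theta)\Big(1-\frac{32\theta}{q}\Big)-\frac1\theta\ge(1+6\theta)\mu .
\]
Here we used $\alpha/\log(1+\alpha)\ge\sqrt{1+\alpha}\ge1+7\theta$, $\log(1+\alpha)\ge\theta$, $q\ge512$, and $1/\theta=\theta\mu/h$.

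The variable $Z$ satisfies (F1), with $Z_i$ the maximum agreement after deleting position $i$. If $EZ\le(1+5\theta)\mu$, then (F1) gives
\[
\Prob\{Z\ge(1+6\theta)\mu\}\le e^{-h/13}<e^{-h/32}/8,
\]
a contradiction. So $EZ>(1+5\theta)\mu$. Apply the lower tail in (F1) with $v=EZ-(1+3\theta)\mu$. Its exponent increases with $EZ$, so
\[
\Prob\{Z<(1+3\theta)\mu\}\le\exp\Big(-\frac{(2\theta\mu)^2}{2(1+5\theta)\mu}\Big)\le e^{-h/3}.
\]
\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm_decoder}}: \ Suppose the set $\cR$ of represented words has density greater than $q^{-\beta s/4}$. Choose a representing vector $a_x$ for each $x\in\cR$, and let $M(x,j)=\ip{a_x}{b_j}$. We claim that there are $\cX'\subseteq\cR$, $x_0\in\cX'$ and $W\subseteq J$ such that
\begin{itemize}
\item[(i)] $\cX'$ has density at least $e^{-C_1\ell k_0}$ in $\cR$, where $C_1$ is absolute and does not depend on $c_1$ or $q_0$;
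\item[(ii)] $|W|\ge e^{-h/4}N/2$;
\item[(iii)] each $x\in\cX'$ has $M(x,j)M(x_0,j)<0$ for at most $\xi N$ indices $j\in W$.
\end{itemize}
We record that $\theta\le(\log q)/\ell\le1$ and $s=hq/\theta^2$. For large $q_0$, this gives $c_1hq/2\le k_0\le c_1s$.

\emph{Case $h\ge128\ell$.} Apply Theorem~\ref{thm_rect} to $\cR\times J$ with $k=k_0$, $t=h/4$ and $\Lambda=2^{15}$. The ratio $r=4k_0/h$ satisfies $1000\le2c_1q\le r\le(q/\theta)^2$. Hence $16\log r\le32\ell\le t$, and the theorem applies. It gives (i) and (ii), and it gives (iii) because $e^{-\Lambda t}=e^{-8192h}\le\xi$.

\emph{Case $h<128\ell$.} Now $k_0\le s\le N\le e^{C\ell}$. The $b_j$ use at most $Nk_0$ coordinates, so there are at most $(Nk_0+1)^{k_0}$ possibilities for the relevant part of the support of $a_x$. By (F2), each allows at most $(50N)^{k_0}$ sign vectors for the row $M(x,\cdot)$. Take $W=J$, and let $\cX'$ be the rows with the most frequent sign vector. This proves the claim.

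\smallskip
Choose $c_1=\min\{1/4,\ \beta/(8C_1)\}$. By (i), $\cX'$ has density greater than $q^{-3\beta s/8}$ among all words. The words not separated from a given word have density at most
\[
\binom{s}{\lceil\beta s\rceil}q^{-\lceil\beta s\rceil}\le\Big(\frac{e}{\beta q}\Big)^{\lceil\beta s\rceil}\le q^{-\beta s/2}.
\]
Also $\log m\le4097s/q\le(\beta s/8)\log q$. A greedy choice therefore finds pairwise separated words $x_1,\dots,x_m$ in $\cX'$.

Let $W^-$ consist of the $j\in W$ for which $y_j$ is far from $x_0$ and $a_{x_0}$ does not err. Then $M(x_0,j)<0$ on $W^-$. By (ii) and (G1),
\[
|W^-|\ge\big(e^{-h/4}/2-2e^{-h/3}-\xi\big)N .
\]
If $j\in W^-$ and $y_j$ is close to $x_l$, then either $a_{x_l}$ errs at $j$ or $M(x_l,j)M(x_0,j)<0$. By (iii), this happens for at most $2\xi N$ indices for each $l$. So (G2) gives
\[
|W^-|\le\big(2e^{-h/3}+2m\xi\big)N .
\]
Together these imply $e^{-h/4}/2\le4e^{-h/3}+3e^{-h}$, which is false for $h\ge50$.\hfill$\Box$

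\medskip
\noindent\textbf{Proof of Theorem~\ref{thm_words}}: \ We have $10^{-5}\lambda\le h\le10^{-5}\lambda+1$. If $n_0$ is large and $\delta_0$ is small, then
\[
h\ge50,\qquad96\delta\le\xi,\qquad k_0\le s\le n^{0.34},\qquad N\le n^{0.38}.
\]

There are infinitely many decoders, but they represent few distinct sets of words. After relabeling coordinates, a decoder is a matrix with $Nk_0$ rows and columns $b_j$, $j\in J$. There are at most $2^N(Nk_0+1)^{Nk_0}$ choices of $J$ and of the supports. Once these are fixed, the matrix has at most $Nk_0$ free entries. Its minors of order at most $k_0$ are polynomials of degree at most $k_0$ in these entries, and there are at most $(2N^2k_0)^{k_0}$ of them.

By (F3), applied to each set of $k_0$ rows, the signs of these minors determine which sign vectors $(\mathrm{sign}\ip{a}{b_j})_{j\in J}$ arise from vectors $a$ with at most $k_0$ nonzeros. They therefore determine the represented set. By (F2), the number of possible represented sets is at most
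\[
\exp(CNk_0^2\log N)\le\exp(s\,n^{0.8}).
\]

Draw $n_1=\lceil n/2\rceil$ independent uniform words. By Theorem~\ref{thm_decoder}, a given represented set contains at least half of them with probability at most
\[
2^{n_1}q^{-\beta sn_1/8}\le e^{-csn}.
\]
By the union bound, we can fix a list $X$ of $n_1$ words such that \emph{every decoder represents fewer than half of $X$}.

The dataset consists of $X$, followed by $\lfloor(n-n_1)/N\rfloor\ge n/(4N)$ copies of $Y$, padded with arbitrary words. Consider a linearization of cost $k$ as in the statement. It has $2kn$ nonzeros in total. By Markov's inequality, some copy of $Y$ has at most $24kN$ nonzeros in its vectors $b_j$, and is involved in at most $12\delta nN$ exceptional pairs $(i,j)$ with $i$ in $X$.

At least half of the $b_j$ in this copy have at most $48k$ nonzeros; let $J$ index them. At least three quarters of the words of $X$ have at most $16k$ nonzeros in $a_i$. At least three quarters have at most $96\delta N\le\xi N$ exceptions with this copy. Append the entry $-z_i$ to $a_i$ and the entry $1$ to $b_j$, which moves all thresholds to zero. If $48k+1\le k_0$, we obtain a decoder that represents at least half of $X$, a contradiction. Hence $k>(k_0-1)/48$, which is the claimed bound.\hfill$\Box$

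\medskip
\noindent\textbf{Proof of Theorem~\ref{thm_main}}: \ Let $c_0=1/(4q_0^2)$. We choose the parameters of Theorem~\ref{thm_words}, and a weight $w$, as follows:
\[
\begin{array}{llll}
\tau\le1/(2q_0): & q=\lfloor1/(2\tau)\rfloor, & \theta=\epsilon, & w=0;\\[2pt]
\tau>1/(2q_0): & q=q_0, & \theta=2q_0\epsilon, & w=2s.
\end{array}
\]
In both cases $q\ge q_0$ and $\theta\le1$, and
\[
\frac{c}{\epsilon^2\tau}\le\frac q{\theta^2}\le\frac1{\epsilon^2\tau},\qquad\log q\ge\tfrac12\log\frac1\tau,\qquad\frac q\theta\le\frac1{\epsilon\tau}.
\]
So Theorem~\ref{thm_words} applies, and its bound is at least (\ref{eq_main}).

Encode each entry of the list by the $s$ indicator vectors of its letters. Add one coordinate of value $w$ that is shared by all entries, and one coordinate of value $w'\ge0$ that is private to this entry. Two different entries with agreement $A$ then have GMM similarity
\[
f(A)=\frac{A+w}{2s+w+2w'-A},
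\]
which increases with $A$. Let $A_1=(1+\theta)\mu$ and $A_2=(1+3\theta)\mu$.

In the first case, $A_1\ge2\tau s$ and $A_2\ge(1+\epsilon)A_1$. In the second case, $w/(2s+w)=1/2\ge\tau$ and $A_2-A_1=4\epsilon s\ge\epsilon(A_1+w)$. So in both cases $f(A_1)>\tau$ when $w'=0$, and $f(A_2)>(1+\epsilon)f(A_1)$ for every $w'$. We can therefore choose a rational $w'$ with $f(A_1)\le\tau$ and $f(A_2)\ge(1+\epsilon)\tau$.

Far pairs now have similarity at most $\tau$, and close pairs at least $(1+\epsilon)\tau$. Every correct linearization thus satisfies the hypothesis of Theorem~\ref{thm_words}. Finally, clear denominators and split each coordinate of integer weight into unit coordinates. This makes the data binary without changing GMM.\hfill$\Box$

\section{A Comparison with the Correlation and RBF Kernels}\label{sec_corr}

Let $\rho(u,v)=\ip uv/(\|u\|_2\|v\|_2)$. Random projections give a correct linearization of $\rho$ in dimension $O(\lambda/(\epsilon\tau)^2)$~\cite{JL}. This exceeds the cost of GCWS by a factor of order $1/\tau$. Sparse and data-dependent representations cannot recover that factor, apart from a logarithm.

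\begin{theorem}\label{thm_corr}
Let $n\ge n_0$, $\delta\le\delta_0$ and $n^{-1/6}\le\epsilon\tau\le c_0$. There is a list of $n$ unit vectors for which every $(\tau,\epsilon,\delta)$-correct linearization of $\rho$ has cost at least
\[
\frac{c\,\lambda}{\epsilon^2\tau^2\log(1/(\epsilon\tau))}.
\]
\end{theorem}

Table~\ref{tab} compares the two kernels. The RBF kernel in the form $e^{-\gamma(1-\rho)}$ of~\cite{Li16} is an increasing function of $\rho$. So Theorem~\ref{thm_corr} applies, for every $\gamma>0$, to any linearization that keeps its values at $\rho\le\tau$ and at $\rho\ge(1+\epsilon)\tau$ apart. This includes random Fourier features~\cite{RR}, with or without normalization. Note that $\tau$ here is a level of correlation and not a value of the RBF kernel.

\begin{table}[h]
\caption{Worst-case cost of separating similarity $\tau$ from $2\tau$ on all pairs, for $n^{-1/6}\le\tau\le c_0$.}\label{tab}
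\begin{center}
\begin{tabular}{lll}
\hline\hline
Kernel & Upper bound & Lower bound for every linearization\\
\hline
GMM & $O(\log n/\tau)$, by GCWS & $\Omega(\log n/\tau)$\\
Correlation & $O(\log n/\tau^2)$, by projections & $\Omega\big(\log n/(\tau^2\log(1/\tau))\big)$\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

\noindent\textbf{Proof of Theorem~\ref{thm_corr}}: \ Put $\Delta=\epsilon\tau$, $q=q_0$ and $\theta=(q_0-1)\Delta\le1$. Then $c/\Delta^2\le q/\theta^2\le1/\Delta^2\le n^{1/3}$, so Theorem~\ref{thm_words} applies and gives the stated cost.

Subtract $1/q$ from every coordinate of the indicator code of a word $x$, and normalize to a unit vector $\bar x$. Then
\[
\ip{\bar x}{\bar y}=\frac{A(x,y)-\mu}{s-\mu},
\]
which is at most $\Delta$ on far pairs and at least $3\Delta$ on close pairs. Let $w=(\tau-\Delta)/(1-\Delta)\in[0,1/2]$, and encode $x$ as $(\sqrt w,\ \sqrt{1-w}\,\bar x)$. Far pairs have correlation at most $w+(1-w)\Delta=\tau$. Close pairs have correlation at least $\tau+2(1-w)\Delta\ge(1+\epsilon)\tau$.\hfill$\Box$

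\section{Conclusion}

The number of GCWS samples needed for $n$ data vectors is a product of three factors: $\log n$, $1/\epsilon^2$ and $1/\tau$. Under the assumptions of Theorem~\ref{thm_main}, and when $\epsilon$ is at least a fixed power of $\tau$, we have shown that this whole product is forced by the GMM kernel. Learning the features, enlarging the dimension, or using very large or very precise weights improves it by at most a constant factor. For the correlation kernel, $1/\tau$ must be replaced by almost $1/\tau^2$.

These are worst-case statements. They do not prevent a learned representation from being much cheaper on a particular dataset, and our constants are far too small for numerical use. When $\epsilon$ is smaller than every fixed power of $\tau$, a gap of $\log(1/(\epsilon\tau))/\log(1/\tau)$ remains between Theorems~\ref{thm_upper} and~\ref{thm_main}. We do not know whether unrestricted real weights can exploit it.

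\end{document}
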